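\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem*{dualramsey}{Dual Ramsey Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\f}{\varphi}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\At}{\mathrm{Prop}}
\newcommand{\vT}{\mathbf{T}}
\newcommand{\vF}{\mathbf{F}}
\newcommand{\vN}{\mathbf{N}}
\newcommand{\vB}{\mathbf{B}}

\title{Probabilities over Finite-Valued Logics:\\ When Do Finite Axioms Yield Unique Models?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klein, Majer and Rafiee Rad showed that probabilities over Belnap-Dunn logic (BD) are characterized by finitely many axiom schemata, and that each of them comes from a unique canonical model. We determine exactly which finite-valued logics share this pair of properties. Our setting allows any finite set of truth-functional connectives and any numerical weights on the truth values, and it identifies valuations that give every formula the same weight. The characterization is a finite condition on the truth tables and weights. For rational weights it is decidable, and when it holds we can compute finitely many schemata that are complete for every set of atoms. We also give explicit axioms for all finite lattice-based logics whose designated values form a filter. For BD itself we classify, without assuming uniqueness, all weights that admit a finite axiomatization. In particular, the probability of conflict, taken on its own, admits none.
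\end{abstract}

\section{Introduction}

An agent whose evidence is incomplete or contradictory may well reason with more than two truth values. If she is also uncertain, her degrees of belief are naturally taken to be averages over the valuations of her logic. This description, however, gives her no rules to follow. One would like a finite list of axioms that holds of exactly these averages. One would also like her degrees of belief to determine the measure over which she averages.

For Belnap-Dunn logic \citep{Belnap,Dunn}, both wishes are met by the main theorem of \citet[Theorems 4 and 5]{KMR}. Over finitely many atoms, every function that satisfies normalization, monotonicity and the rule $p(\f\wedge\psi)+p(\f\vee\psi)=p(\f)+p(\psi)$ is induced by exactly one canonical model. A corresponding result holds for four-valued probabilities, which record pure belief, pure disbelief, uncertainty and conflict.

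Related work falls into two strands. The first stays close to BD. \citet{TwoLayer,Belief} develop two-layered logics and belief functions over it, and \citet{BCH} carry the completeness theorem over to the six-valued logic $LET_K^+$. The second strand grows out of Dutch book arguments. \citet{Paris} axiomatizes the averages of two-valued evaluations, provided that conjunction and disjunction behave classically. \citet{Williams} and \citet{Bradley} consider more general weights, or \emph{cognitive loads}, on truth values. Axiomatizations are known for further particular systems, such as \L ukasiewicz logic \citep{Paris,Mundici} and symmetric logic \citep{GGW}. These results treat individual logics or give sufficient conditions. We know of no earlier condition that is both necessary and sufficient.

This paper has three goals. The first and main goal is to find all finite-valued logics for which the theorem of \citeauthor{KMR} holds, that is, which have both a finite axiomatization and unique canonical models. For a logic with $q$ truth values we show this to be equivalent to a condition on formulas in at most $q^{q^2}+1$ atoms (Section \ref{main}). We assume nothing about the finitely many connectives except truth-functionality. For rational weights the question is therefore decidable, and the axioms can be computed. They need no side conditions, and they remain complete for infinitely many atoms.

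The second goal is to give readable axioms for a large class, the finite lattice-based logics whose designated values form a filter (Section \ref{lattices}). The lattice need not be distributive and the filter need not be prime, so disjunction need not behave classically. The third goal is to settle the question for every way of weighting the four values of BD (Section \ref{bd}). Here we need no uniqueness assumption. Pure belief alone turns out to be finitely axiomatizable, and so does the pair of uncertainty and conflict. Neither member of that pair is finitely axiomatizable on its own.

\section{Logical Preliminaries}\label{prelim}

\begin{definition}
A {\bf weighted matrix} $M=\langle A,w\rangle$ consists of a finite algebra $A$, with $q\geq 2$ elements and finitely many connectives, and a function $w\colon A\to\R^d$.
\end{definition}

An ordinary logical matrix is the case where $w$ is the indicator function of the designated values. For BD, the algebra has the connectives $\neg,\wedge,\vee$ and the values $\vT,\vF,\vN,\vB$ (true, false, neither, both). The non-standard probabilities of \citet{KMR} use the indicator function of $\{\vT,\vB\}$. Their four-valued probabilities use the four unit vectors of $\R^4$ as weights.

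We write $\Lg_\At$ for the formulas over a non-empty set $\At$ of atoms, and $\Lg_n$ if the atoms are $x_1,\dots,x_n$. Atoms have depth $0$, and every connective, constants included, adds $1$ to the depth. A formula $\f\in\Lg_n$ has a value $\f(a)$ at each valuation $a\in A^n$, and we put $w_\f(a)=w(\f(a))$. For fixed $n$, only finitely many maps $A^n\to A$ arise in this way.

All tuples below are non-empty. A $k$-tuple $T$ of formulas from $\Lg_n$ defines a map $T\colon A^n\to A^k$. For $\f\in\Lg_k$, substituting $T$ for the atoms gives a formula $\f(T)$, which we call a {\bf compound} of $T$. For a tuple $S$ from $\Lg_k$, the tuple $S(T)$ is defined entry by entry.

\begin{definition}
Valuations $a,b\in A^n$ are {\bf indistinguishable}, written $a\sim b$, if $w_\f(a)=w_\f(b)$ for all $\f\in\Lg_n$. The class $\bar a$ of $a$ is its {\bf state}, and $\Sigma_n$ is the set of states.
\end{definition}

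For the two weightings of BD just mentioned, $\sim$ is equality, and states can be identified with sets of literals.

\begin{fact}\label{simfact}
Let $a,b\in A^n$.\\
$i)$ If $a\sim b$, then $T(a)\sim T(b)$ for every $k$-tuple $T$. Hence $T$ induces a map $\Sigma_n\to\Sigma_k$.\\
$ii)$ Let $U$ be a tuple of atoms such that every pair $(a_i,b_i)$ occurs as a pair of corresponding entries of $U(a)$ and $U(b)$. If $U(a)\sim U(b)$, then $a\sim b$. In particular, $a\sim b$ whenever $U(a)\sim U(b)$ for all $q^2$-tuples $U$ of atoms.
\end{fact}

\begin{proof}
Part $i)$ holds because $w_\f(T(a))=w_{\f(T)}(a)$. In $ii)$ there is a tuple $U'$ of atoms with $U'(U(a))=a$ and $U'(U(b))=b$, so $i)$ applies. Finally, there are at most $q^2$ distinct pairs $(a_i,b_i)$.
\end{proof}

\section{Probabilistic Models}\label{models}

\begin{definition}
A {\bf canonical model} over $\At$ is a probability measure $\mu$ on the $\sigma$-algebra of subsets of $A^\At$ generated by the functions $w_\f$. It {\bf induces} the function $p_\mu\colon\Lg_\At\to\R^d$ given by $p_\mu(\f)=\int w_\f\,d\mu$.
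\end{definition}

Over $n$ atoms, a canonical model is just a probability distribution on $\Sigma_n$. For the two weightings of BD above, this is the notion used by \citet{KMR}. Any other probability space whose points measurably carry valuations maps to a canonical model with the same induced function. So nothing is lost by considering canonical models only.

\begin{definition}
Let $V_n$ be the space of functions $\Sigma_n\to\R$ spanned by the constant $1$ and the coordinates of the functions $w_\f$, for $\f\in\Lg_n$. We call $M$ {\bf $n$-determinate} if $V_n=\R^{\Sigma_n}$, and {\bf determinate} if this holds for all $n$.
\end{definition}

\begin{lemma}\label{detlem}
$i)$ $M$ is $n$-determinate iff distinct canonical models over $n$ atoms induce distinct functions. In that case, a signed measure $\nu$ on $\Sigma_n$ of total mass $1$ is also determined by the integrals $p_\nu(\f)=\int w_\f\,d\nu$.\\
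$ii)$ Suppose that $w$ has values in $\{0,1\}$, and that some definable binary connective $\star$ satisfies $w(y\star z)=\beta(w(y),w(z))$ for a Boolean function $\beta$ that depends on both arguments. Then $M$ is determinate.
\end{lemma}

\begin{proof}
$i)$ Two signed measures of mass $1$ give the same integrals iff their difference annihilates $V_n$. If $V_n=\R^{\Sigma_n}$, the difference must be zero. Otherwise some $\eta\neq0$ annihilates $V_n$. Adding a small multiple of $\eta$ to the uniform distribution gives a second model with the same induced function.

$ii)$ Write $\beta(s,t)=c_0+c_1s+c_2t+c_3st$. If $c_3$ were $0$, then $c_1,c_2\neq0$ and $\beta$ would take at least three values. So $c_3\neq 0$, and $w_\f w_\psi$ is a linear combination of $1$, $w_\f$, $w_\psi$ and $w_{\f\star\psi}$. Thus $V_n$ is closed under products. As it contains $1$ and separates the points of the finite set $\Sigma_n$, it equals $\R^{\Sigma_n}$.
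\end{proof}

Part $ii)$ covers every ordinary matrix in which at least one of conjunction, disjunction, implication and equivalence acts classically on designation. Next, a standard extension argument reduces arbitrary sets of atoms to finite ones.

\begin{lemma}\label{extlem}
Let $M$ be determinate and $p\colon\Lg_\At\to\R^d$. If the restriction of $p$ to $\Lg_X$ is induced for every finite non-empty $X\subseteq\At$, then $p$ is induced by exactly one canonical model.
\end{lemma}

\begin{proof}
Let $\mathcal F_X$ be the finite algebra of subsets of $A^\At$ generated by the $w_\f$ with $\f\in\Lg_X$. Exactly one probability measure $\mu_X$ on $\mathcal F_X$ induces $p$ on $\Lg_X$. By uniqueness, $\mu_Y$ extends $\mu_X$ when $X\subseteq Y$. The union of the $\mu_X$ is thus finitely additive on an algebra of clopen subsets of the compact space $A^\At$. By compactness it is countably additive there, and so it extends uniquely to the generated $\sigma$-algebra. Any model inducing $p$ must extend all the $\mu_X$.
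\end{proof}

\section{Axioms of Finite-Valued Probability}\label{axioms}

We use a narrow notion of axiom for our positive results and a very wide one for our negative results.

\begin{definition}
$i)$ A {\bf schema} is an inequality $\sum_{i=1}^j\lambda_i\cdot p(\f_i)\geq\lambda_0$, with $\f_1,\dots,\f_j\in\Lg_m$, $\lambda_1,\dots,\lambda_j\in\R^d$ and $\lambda_0\in\R$. A function $p\colon\Lg_\At\to\R^d$ {\bf satisfies} it if $\sum_i\lambda_i\cdot p(\f_i(T))\geq\lambda_0$ for all $m$-tuples $T$ from $\Lg_\At$.\\
$ii)$ $M$ is {\bf finitely axiomatizable} if there is a finite set of schemata that, over every $\At$, is satisfied by exactly the induced functions.\\
$iii)$ $M$ has the {\bf representation property} if it is finitely axiomatizable and, over every $\At$, each induced function comes from exactly one canonical model.
\end{definition}

Throughout, then, finite axiomatizability refers to the probabilities of $M$ and not to a consequence relation. A function $p$ is not assumed to agree on equivalent formulas. This has to follow from the schemata.

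\begin{definition}
A function $p\colon\Lg_n\to\R^d$ is {\bf $k$-coherent} if, for every $k$-tuple $T$, some induced function agrees with $p$ on all compounds of $T$. We call $M$ {\bf local} if there is a $k$ such that, for all $n$, every $k$-coherent function on $\Lg_n$ is induced.
\end{definition}

A $k$-coherent function obeys every sound constraint that involves only $k$ formulas and their compounds. The constraint may be non-linear, and it may carry side conditions, as the monotonicity axiom does. In particular, such a function admits no Dutch book with bets on only $k$ formulas. Since finitely many schemata involve boundedly many atoms, we obtain:

\begin{fact}\label{localfact}
If $M$ is finitely axiomatizable, then it is local.
\end{fact}

Our criterion asks how many formulas are needed to single out a state.

\begin{definition}
A tuple $T$ from $\Lg_n$ {\bf isolates} $a\in A^n$, or the state $\bar a$, if $T(b)\sim T(a)$ implies $b\sim a$ for all $b\in A^n$. For $k\geq1$, consider the condition
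\begin{center}
(C$_k$)\quad $M$ is $k$-determinate, and every $a\in A^{k+1}$ is isolated by some $k$-tuple.
\end{center}
\end{definition}

The tuple may depend on $a$. By Fact \ref{simfact}, it still isolates $a$ if further formulas are appended. So we may always pad a shorter tuple to length $k$.

\section{A General Completeness Result}\label{main}

We can now state the main theorem.

\begin{theorem}\label{mainthm}
Let $M$ be a weighted matrix with $q$ truth values, and let $K=q^{q^2}$. The following are equivalent.
\begin{itemize}
\item[$(a)$] $M$ has the representation property.
\item[$(b)$] $M$ is determinate and local.
\item[$(c)$] $M$ satisfies {\rm(C$_k$)} for some $k$.
\item[$(d)$] $M$ satisfies {\rm(C$_K$)}.
\end{itemize}
\end{theorem}

\begin{corollary}\label{deccor}
It is decidable whether a weighted matrix with rational weights has the representation property. If it does, a sound and complete finite set of schemata can be computed.
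\end{corollary}

Where uniqueness is automatic, the theorem settles finite axiomatizability itself. It also shows that failure is always drastic.

\begin{corollary}\label{gapcor}
Let $M$ be determinate, for instance a matrix as in Lemma \ref{detlem} $ii)$. Then exactly one of the following holds, and for rational weights it is decidable which.\\
$i)$ $M$ is finitely axiomatizable.\\
$ii)$ For every $k\geq1$, some $k$-coherent function on $\Lg_{k+1}$ is not induced.
\end{corollary}

The proofs occupy the rest of this section. We show that (C$_k$) yields axioms, then that axioms yield isolating tuples, and finally that the length of these tuples can be bounded in terms of $q$.

\subsection{From isolation to axioms}

\begin{lemma}\label{compress}
If {\rm(C$_k$)} holds, then for all $n$ every $a\in A^n$ is isolated by a $k$-tuple, and $M$ is determinate.
\end{lemma}

\begin{proof}
Let $\f_1,\dots,\f_N$ represent all maps $A^n\to A$ defined by formulas. We construct $k$-tuples $T_0,\dots,T_N$ such that $T_j(b)\sim T_j(a)$ implies $w_{\f_i}(b)=w_{\f_i}(a)$ for all $i\leq j$. Take $T_0$ arbitrary. Given $T_j$, let $W=(T_j,\f_{j+1})$, choose a $k$-tuple $S$ isolating $W(a)\in A^{k+1}$, and put $T_{j+1}=S(W)$. If $T_{j+1}(b)\sim T_{j+1}(a)$, then $W(b)\sim W(a)$. This gives both $T_j(b)\sim T_j(a)$ and $w_{\f_{j+1}}(b)=w_{\f_{j+1}}(a)$, as required.

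So $T=T_N$ isolates $a$. The indicator function of $\bar a$ is therefore $g\circ T$, where $g$ is the indicator function of $\overline{T(a)}$. We have $g\in V_k$ by assumption, and $w_\f\circ T=w_{\f(T)}$. Hence $g\circ T\in V_n$, and $V_n=\R^{\Sigma_n}$.
\end{proof}

The next proof works with consistent local distributions and conditions them on events, a technique familiar from the hierarchy of \citet{SA}. See also \citet{Drag} for the link between such relaxations and bounded Dutch books. Ordinarily, each conditioning step uses up part of the available locality. Here, isolation lets us re-express all that has been learned by $k$ formulas, so that we can condition indefinitely.

\begin{proposition}\label{complete}
If {\rm(C$_k$)} holds, then $M$ has the representation property.
\end{proposition}

\begin{proof}
Let $\alpha\geq1$ bound the arities of the connectives, and put
\[e=q^2,\qquad \ell=e(e+\alpha),\qquad m=k+2\ell.\]
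Choose $h\geq1$ such that, for all $j\leq m$, every formula of $\Lg_j$ defines the same map as a formula of $\Lg_j$ of depth at most $h$. Call formulas of depth at most $h$ {\bf short}. Let $\Phi$ be the finite set of formulas in $\Lg_m$ of depth at most $2h$, and consider the polytope
\[Q=\operatorname{conv}\{(w_\f(a))_{\f\in\Phi}\mid a\in A^m\}.\]
Finitely many linear inequalities express that $(p(\f))_{\f\in\Phi}\in Q$. These are our schemata. They are sound, since $(p_\mu(\f(T)))_{\f\in\Phi}$ is an average of the points $(w_\f(T(a)))_{\f\in\Phi}$ of $Q$.

By Lemmas \ref{compress} and \ref{extlem}, it remains to show that any $p\colon\Lg_n\to\R^d$ satisfying the schemata is induced. We proceed in four steps.

\medskip\noindent{\it Step 1: Local distributions.}
Let $T$ be a $j$-tuple from $\Lg_n$ with $j\leq m$. Extend it to an $m$-tuple and apply the schemata. This gives a distribution on $A^m$, which we project to the first $j$ coordinates. We obtain a distribution $\pi_T$ on $\Sigma_j$ with
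\begin{equation}\label{eq:loc}
p(\f(T))=\int w_\f\,d\pi_T\qquad\text{for all }\f\in\Lg_j\text{ of depth at most }2h.
\end{equation}
Let $S$ be a tuple of at most $m$ short formulas from $\Lg_j$, and write $S_*\pi_T$ for the image measure. If $\f$ is short, then $\f(S)$ has depth at most $2h$. So by (\ref{eq:loc}), $w_\f$ has the integral $p(\f(S(T)))$ under both $S_*\pi_T$ and $\pi_{S(T)}$. Every $w_\f$ is given by a short formula, and $M$ is determinate. Hence
\begin{equation}\label{eq:push}
\pi_{S(T)}=S_*\pi_T.
\end{equation}
In particular, the $\pi_T$ are compatible with permuting, repeating and deleting entries.

\medskip\noindent{\it Step 2: Splitting into cells.}
A {\bf cell} is a pair $c=(T,s)$ of a $k$-tuple $T$ from $\Lg_n$ and a state $s\in\Sigma_k$. For a tuple $U$ of length $j\leq\ell$, define a measure on $\Sigma_j$ by
\[\pi^c_U(u)=\pi_{(T,U)}\big(\{\overline{(a,b)}\mid \bar a=s,\ \bar b=u\}\big).\]
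By (\ref{eq:push}), its total mass is $|c|:=\pi_T(s)$, and
\begin{equation}\label{eq:cellpush}
\pi^c_{S(U)}=S_*\pi^c_U
\end{equation}
for every tuple $S$ of at most $\ell$ short formulas from $\Lg_j$. Say that $c$ {\bf decides} $U$ if $\pi^c_U$ vanishes outside a single state.

We claim that for every cell $c=(T,s)$ and every tuple $W$ of length $j\leq\ell$, there are cells $c_1,\dots,c_N$ that decide $W$ and satisfy
\begin{equation}\label{eq:split}
\pi^c_U=\sum_i\pi^{c_i}_U\qquad\text{for all $U$ of length at most }\ell.
\end{equation}
Let $t_1,\dots,t_N$ be the states $\overline{(a,a')}\in\Sigma_{k+j}$ with $\bar a=s$. By Lemma \ref{compress}, each $t_i$ is isolated by a $k$-tuple $S_i$, whose entries we may take to be short. Put $c_i=(S_i(T,W),S_i(t_i))$. The tuple $(S_i(T,W),U)$ is obtained by applying short formulas to $(T,W,U)$, which has length at most $m$. Moreover, $t_i$ is the only state that $S_i$ maps to $S_i(t_i)$. So (\ref{eq:push}) gives
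\[\pi^{c_i}_U(u)=\pi_{(T,W,U)}\big(\{\overline{(a,a',b)}\mid\overline{(a,a')}=t_i,\ \bar b=u\}\big).\]
Summing over $i$ and deleting $W$ yields (\ref{eq:split}). In the same way, $(S_i(T,W),W)$ is obtained from $(T,W)$, so
\[\pi^{c_i}_W(u)=\pi_{(T,W)}\big(\{\overline{(a,a')}\mid\overline{(a,a')}=t_i,\ \overline{a'}=u\}\big).\]
This vanishes unless $u$ is the projection of $t_i$ to the last $j$ coordinates. The claim follows.

By (\ref{eq:split}) we have $\pi_U^{c_i}\leq\pi^c_U$, so each $c_i$ decides whatever $c$ decides. Now start from the cells $(T,s)$, $s\in\Sigma_k$, for any fixed $T$. Apply the claim successively to each of the finitely many tuples of at most $\ell$ atoms, and discard cells of mass zero. We obtain a finite family $\mathcal C$ of cells of positive mass, possibly with repetitions. Each of them decides all tuples of at most $\ell$ atoms, and
\begin{equation}\label{eq:sum}
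\pi_U=\sum_{c\in\mathcal C}\pi^c_U\qquad\text{for all $U$ of length at most }\ell.
\end{equation}

\medskip\noindent{\it Step 3: A valuation for each cell.}
Fix $c\in\mathcal C$. For a tuple $U$ of at most $\ell$ atoms, let $s(U)$ be the state that carries $\pi^c_U$. We first observe:
\begin{itemize}
\item[$(\dagger)$] For every set $X$ of at most $\ell$ atoms there is a $b\in A^n$ with $s(U)=\overline{U(b)}$ for all tuples $U$ from $X$ of length at most $\ell$.
\end{itemize}
Indeed, list $X$ without repetition as $W$, choose $b$ with $W(b)\in s(W)$, and apply (\ref{eq:cellpush}).

Call atoms $x,y$ equivalent if $s(x,U)=s(y,U)$ for all $(e-1)$-tuples $U$ of atoms. There are at most $q$ equivalence classes. For suppose that $q+1$ atoms were pairwise inequivalent. Together with a witnessing tuple for each pair, they involve at most
\[(q+1)+\binom{q+1}{2}(e-1)\leq e^2\leq\ell\]
atoms. The valuation $b$ given by $(\dagger)$ assigns the same value to two of the $q+1$ atoms, say $x$ and $y$. Then $s(x,U)=s(y,U)$ for their witness $U$, a contradiction.

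Let $\rho(x)$ be a fixed representative of the class of $x$. Take $b$ as in $(\dagger)$ for the set of representatives, and let $a_c\in A^n$ give $x$ the value that $b$ gives $\rho(x)$. By the definition of equivalence and compatibility with permutations, replacing an entry of an $e$-tuple $U$ of atoms by an equivalent atom does not change $s(U)$. Replacing the entries one at a time, we get
\begin{equation}\label{eq:atoms}
s(U)=s(\rho(U))=\overline{U(a_c)}\qquad\text{for all $e$-tuples $U$ of atoms.}
\end{equation}

\medskip\noindent{\it Step 4: From atoms to formulas.}
Keep $c$ fixed. Call a tuple $U$ of at most $\ell$ formulas {\bf good} if $\pi^c_U$ is carried by $\overline{U(a_c)}$. By (\ref{eq:cellpush}), if $U$ is good and $S$ is a tuple of at most $\ell$ short formulas, then $S(U)$ is good.

Conversely, $U$ is good if all $e$-tuples formed from its entries are good. To see this, let $\pi^c_U(\bar b)>0$. For every $e$-tuple $S$ of atoms, the state $\overline{S(b)}$ has positive mass under $\pi^c_{S(U)}$, so $S(b)\sim S(U(a_c))$. Hence $b\sim U(a_c)$ by Fact \ref{simfact} $ii)$.

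It follows by induction on depth that all $e$-tuples of formulas are good. The base case is (\ref{eq:atoms}). An $e$-tuple of formulas of depth at most $j+1$ has the form $S(U)$, where $S$ has depth at most $1$ and $U$ consists of at most $\alpha e\leq\ell$ formulas of depth at most $j$. By the induction hypothesis and the previous paragraph, $U$ is good. Hence so is $S(U)$.

In particular, every $1$-tuple $(\f)$ is good, for each $c\in\mathcal C$. By (\ref{eq:loc}) and (\ref{eq:sum}),
\[p(\f)=\int w_{x_1}\,d\pi_{(\f)}=\sum_{c\in\mathcal C}|c|\,w_\f(a_c)\qquad\text{for all }\f\in\Lg_n.\]
The numbers $|c|$ are positive and sum to $1$. So $p$ is induced.
\end{proof}

\subsection{From axioms to isolation}

\begin{lemma}\label{negmass}
Let $M$ be $n$-determinate. If some $a\in A^n$ is isolated by no $k$-tuple, then some $k$-coherent function on $\Lg_n$ is not induced.
\end{lemma}

\begin{proof}
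The assumption implies $N=|\Sigma_n|\geq2$. Put $\varepsilon=1/N$, and define a signed measure of total mass $1$ by
\begin{equation}\label{eq:nu}
\nu(\bar a)=-\varepsilon,\qquad \nu(s)=\frac{1+\varepsilon}{N-1}>\varepsilon\quad\text{for }s\neq\bar a.
\end{equation}
By Lemma \ref{detlem} $i)$, $p_\nu$ is not induced. Given a $k$-tuple $T$, choose $b\not\sim a$ with $T(b)\sim T(a)$. Moving mass $\varepsilon$ from $\bar b$ to $\bar a$ turns $\nu$ into a probability distribution, and it changes the value of no compound of $T$. So $p_\nu$ is $k$-coherent.
\end{proof}

\subsection{Bounding the number of formulas}

The results so far would only allow an unbounded search for $k$. To bound it, we use Ramsey theory to make an isolating tuple behave canonically. For a similar use of Ramsey theory in a different decision problem, see \citet{BPT}.

Write $[n]=\{1,\dots,n\}$. A surjection $f\colon[N]\to[n]$ is {\bf rigid} if $\min f^{-1}(1)<\dots<\min f^{-1}(n)$. Compositions of rigid surjections are rigid. We need the following result of \citet{GR}.

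\begin{dualramsey}
For all $j\leq n$ and $\kappa$ there is an $N\geq n$ with this property. For every colouring of the rigid surjections $[N]\to[j]$ with $\kappa$ colours, there is a rigid surjection $f\colon[N]\to[n]$ such that all $g\circ f$, with $g\colon[n]\to[j]$ a rigid surjection, have the same colour.
\end{dualramsey}

View $b\in A^n$ as a map $[n]\to A$. Its {\bf pattern} is the list of its distinct entries in order of first occurrence. There are at most $q^q$ patterns, since each is the pattern of a word of length $q$. If $f$ is a rigid surjection, then $b\circ f$ has the same pattern as $b$. The words with a given pattern $u\in A^j$ are exactly the words $u\circ g$, with $g$ a rigid surjection onto $[j]$.

\begin{lemma}\label{patterns}
For all $n_1,\dots,n_t$ and $\kappa$ there are $N_1,\dots,N_t$ with this property. For every colouring $\chi$ of $A^{N_1}\times\dots\times A^{N_t}$ with $\kappa$ colours, there are rigid surjections $f_i\colon[N_i]\to[n_i]$ such that $\chi(b^1\circ f_1,\dots,b^t\circ f_t)$ depends only on the patterns of the words $b^i\in A^{n_i}$.
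\end{lemma}

\begin{proof}
First let $t=1$ and $J=\min(q,n_1)$. Put $L_0=n_1$. For $1\leq j\leq J$, let $L_j$ be given by the Dual Ramsey Theorem for $j\leq L_{j-1}$ and $\kappa^{q^j}$ colours. Given a $\kappa$-colouring $\chi$ of $A^{L_j}$, colour each rigid surjection $g\colon[L_j]\to[j]$ by $(\chi(u\circ g))_{u\in A^j}$. We obtain a rigid surjection $f\colon[L_j]\to[L_{j-1}]$ such that the colouring $b\mapsto\chi(b\circ f)$ of $A^{L_{j-1}}$ is constant on each pattern of length $j$. Start from $N_1=L_J$ and do this for $j=J,\dots,1$. Later steps preserve patterns, and hence the constancy obtained earlier. The composite surjection is as required.

For $t>1$, choose $N_1,\dots,N_{t-1}$ by induction for $\kappa^{q^q}$ colours. Let $P=A^{N_1}\times\dots\times A^{N_{t-1}}$, and choose $N_t$ by the first case for $\kappa^{|P|}$ colours. Colouring $b\in A^{N_t}$ by the function $\chi(\,\cdot\,,b)$ on $P$ gives $f_t$. For each $y\in P$, the colour $\chi(y,b^t\circ f_t)$ is now a function of the pattern of $b^t$. Colouring $y$ by this function gives $f_1,\dots,f_{t-1}$.
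\end{proof}

\begin{proposition}\label{bound}
Suppose there is a $k$ such that, for all $n$, every $a\in A^n$ is isolated by a $k$-tuple. Then the same holds with $K=q^{q^2}$ in place of $k$.
\end{proposition}

\begin{proof}
Fix $a\in A^n$. After permuting the atoms, $a$ consists of $t\leq q$ constant blocks, the $i$-th having $n_i$ entries $z_i$. Take $N_1,\dots,N_t$ from Lemma \ref{patterns} for $\kappa=q^k$. Let $a^+$ be the valuation whose $i$-th block has $N_i$ entries $z_i$, and let $T^+$ be a $k$-tuple isolating $a^+$.

Apply the lemma to the colouring $T^+\colon A^{N_1}\times\dots\times A^{N_t}\to A^k$. The map
\[F(b^1,\dots,b^t)=(b^1\circ f_1,\dots,b^t\circ f_t)\]
is given by a tuple of atoms of $\Lg_n$ in which every atom occurs, and $F(a)=a^+$. Let $T=T^+(F)$. If $T(b)\sim T(a)$, then $F(b)\sim F(a)$, and so $b\sim a$ by Fact \ref{simfact} $ii)$. Thus $T$ isolates $a$. Moreover, $T(b)$ depends only on the patterns of the $t$ blocks of $b$. So $T$ takes at most $(q^q)^t\leq K$ values.

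For each value $v$ of $T$ with $v\not\sim T(a)$, choose $\theta_v\in\Lg_k$ with $w_{\theta_v}(v)\neq w_{\theta_v}(T(a))$. If $b\not\sim a$, then $v=T(b)$ is such a value, and $\theta_v(T)$ has different weights at $a$ and $b$. Hence any $K$-tuple containing all the formulas $\theta_v(T)$ isolates $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm}]
Condition $(a)$ implies $(b)$ by Lemma \ref{detlem} $i)$ and Fact \ref{localfact}. If $(b)$ holds, then the hypothesis of Proposition \ref{bound} holds by Lemma \ref{negmass}, and $(d)$ follows. Clearly $(d)$ implies $(c)$, and $(c)$ implies $(a)$ by Proposition \ref{complete}.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{deccor} and \ref{gapcor}]
For given $n$, we can list the maps defined by formulas of $\Lg_n$ by increasing the depth until no new map appears. From these lists we compute $\sim$, check isolation by exhaustive search, and check $K$-determinacy by a rank computation over $\mathbb Q$. So (C$_K$) is decidable. The same procedure finds $h$, and inequalities for the rational polytope $Q$ can be computed from its generating points.

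Now let $M$ be determinate and not finitely axiomatizable. Then (C$_k$) fails for every $k$, so some $a\in A^{k+1}$ is isolated by no $k$-tuple. Lemma \ref{negmass} gives alternative $ii)$. The alternatives exclude each other by Fact \ref{localfact}. By Lemma \ref{extlem}, alternative $i)$ is equivalent to the representation property, and so it is decidable.
\end{proof}

\section{Lattices of Truth Values}\label{lattices}

The schemata of Proposition \ref{complete} are large. For lattice-based logics, much simpler axioms are available if we allow side conditions. In this section, $A$ is a finite lattice under $\wedge$ and $\vee$, with finitely many further connectives of any kind. The weight $w$ is the indicator function of a proper non-empty filter $D$, and $r$ is the number of maximal elements of $A\setminus D$. The filter is prime iff $r=1$.

Let $[\f]$ be the set of valuations, or states, at which $\f$ is designated. We add a formal symbol $\top$, with $[\top]$ the whole space, $p(\top)=1$, and $\top\wedge\psi$ read as $\psi$. Put
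\[\Delta(\f;\psi_1,\dots,\psi_j)=\sum_{I\subseteq\{1,\dots,j\}}(-1)^{|I|}\,p\Big(\f\wedge\bigwedge_{i\in I}\psi_i\Big).\]
In the following axioms, $\f$ and $\f'$ may be $\top$.
\begin{center}
\begin{tabular}{lll}
(E1)& $p(\f)=p(\f')$ & if $[\f]=[\f']$\\
(E2)& $\Delta(\f;\psi_1,\dots,\psi_j)\geq0$ & if $0\leq j\leq r$\\
(E3)& $\Delta(\f;\psi_1,\dots,\psi_j)=0$ & if $0\leq j\leq r+1$ and $[\f]\subseteq\bigcup_i[\psi_i]$
\end{tabular}
\end{center}

\begin{theorem}\label{latthm}
Every such matrix has the representation property. Over any set of atoms, a function $p$ satisfies {\rm(E1)--(E3)} iff it is induced by a canonical model, and this model is unique.
\end{theorem}

\begin{proposition}\label{sharp}
For every $r\geq2$ there is such a matrix for which neither the bound $r$ in {\rm(E2)} nor the bound $r+1$ in {\rm(E3)} can be lowered.
\end{proposition}

For $r=1$, the axioms amount to normalization, monotonicity and $p(\f\wedge\psi)+p(\f\vee\psi)=p(\f)+p(\psi)$. This is the case known from \citet{Paris} and \citet{KMR}. Larger $r$ covers, for example, the exactly true logic of \citet{PR} and all finite ortholattices with the top element designated.

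\begin{proof}[Proof of Theorem \ref{latthm}]
Since $D$ is a filter, $[\f\wedge\psi]=[\f]\cap[\psi]$. So $M$ is determinate by Lemma \ref{detlem} $ii)$. If $p=p_\mu$ for a signed measure $\mu$ of mass $1$, inclusion-exclusion gives
\begin{equation}\label{eq:ie}
\Delta(\f;\psi_1,\dots,\psi_j)=\mu\Big([\f]\setminus\bigcup_i[\psi_i]\Big).
\end{equation}
This proves soundness. For the rest, Lemma \ref{extlem} allows us to work over $n$ atoms. Conjunctions and disjunctions below range over finitely many representative formulas.

Order the states by $s\preceq t$ iff every formula designated at $s$ is designated at $t$. Let $\chi_s$ be the conjunction of the formulas designated at $s$, or $\top$ if there are none. Let $z_1,\dots,z_r$ be the maximal undesignated values. Fix $a\in s$, and let $\psi_{s,i}$ be the disjunction of all $\theta$ with $\theta(a)\leq z_i$. We omit $\psi_{s,i}$ if there is no such $\theta$. Then
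\begin{equation}\label{eq:updown}
[\chi_s]=\{t\mid t\succeq s\},\qquad\bigcup_i[\psi_{s,i}]=\{t\mid t\not\preceq s\}.
\end{equation}
The first equation is immediate. For the second, note that $\psi_{s,i}(a)\leq z_i$, so $\psi_{s,i}$ is undesignated at $s$ and hence at every $t\preceq s$. If $t\not\preceq s$, then some $\theta$ is designated at $t$ but not at $s$. This $\theta$ is a disjunct of some $\psi_{s,i}$, which is therefore designated at $t$.

By (\ref{eq:updown}), $s$ is the only state in $[\chi_s]\setminus\bigcup_i[\psi_{s,i}]$. So at most $r+1$ formulas isolate $s$. Hence (C$_{r+1}$) holds, and $M$ has the representation property.

Now let $p$ satisfy (E1)--(E3). As in \citet{KMR}, define a signed measure by downward recursion:
\[\mu(s)=p(\chi_s)-\sum_{t\succ s}\mu(t).\]
Thus $\mu([\chi_s])=p(\chi_s)$. We show that $\mu([\f])=p(\f)$ for all $\f$, including $\top$, by induction on the number of states in $[\f]$. If there are none, use (E3) with $j=0$. Otherwise let $s$ be minimal in $[\f]$, so that $[\chi_s]\subseteq[\f]$. If these sets are equal, use (E1).

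If they are not, then $\chi_s\neq\top$. By minimality of $s$ and (\ref{eq:updown}), the set $[\f]$ is covered by $[\chi_s]$ and the $[\psi_{s,i}]$. None of these at most $r+1$ sets contains $[\f]$, since $s\notin[\psi_{s,i}]$. So (E3) expresses $p(\f)$ as a signed sum of values of $p$ at formulas with smaller extensions. By inclusion-exclusion, $\mu$ satisfies the same identity. This completes the induction.

Taking $\f=\top$ shows that $\mu$ has mass $1$. Finally, (\ref{eq:ie}) and (E2) give $\mu(s)=\Delta(\chi_s;(\psi_{s,i})_i)\geq0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Let $A=\{0,1\}^r$ with the connectives $\wedge,\vee$ only, and let $D$ consist of the top element. A valuation is an $r$-tuple of classical valuations, and a formula is designated iff it is true at all of them.

For (E2), let $a\in A^r$ give $x_i$ the value whose only zero is in coordinate $i$. Let $a^i$ result from $a$ by raising $x_i$ to the top, so that $a^i\not\sim a$. By monotonicity, a formula designated at $a$ is designated at every $a^i$. A formula undesignated at $a$ has a zero in some coordinate $i$, and keeps that zero at every $a^{i'}$ with $i'\neq i$. So if $j<r$, a set $[\f]\setminus([\psi_1]\cup\dots\cup[\psi_j])$ that contains $a$ also contains some $a^i$. Take $\nu$ as in (\ref{eq:nu}). By (\ref{eq:ie}), $p_\nu$ satisfies (E1), (E3), and (E2) for $j<r$. But it is not induced.

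For (E3), define $p$ on $\Lg_{r+1}$ by $p(\f)=1$ if $\f$ is classically true at all $r+1$ unit vectors, and $p(\f)=0$ otherwise. Then $\Delta(\f;\psi_1,\dots,\psi_j)=p(\f)\prod_i(1-p(\psi_i))$, and (E1) and (E2) hold. Suppose this product is $1$ and $j\leq r$. Choose for each $\psi_i$ a unit vector falsifying it, and pad with unit vectors to an $r$-tuple. This is a valuation in $[\f]\setminus\bigcup_i[\psi_i]$. So (E3) holds for $j\leq r$.

Now take $\f=\bigvee_l x_l$ and $\psi_i=\bigvee_{l\neq i}x_l$ for $i\leq r+1$. A classical model of $\f$ falsifies at most one $\psi_i$, so $[\f]\subseteq\bigcup_i[\psi_i]$. Yet $\Delta(\f;\psi_1,\dots,\psi_{r+1})=1$. So $p$ is not induced.
\end{proof}

With only two truth values, the lattice connectives are also necessary.

\begin{proposition}\label{post}
Let $A=\{0,1\}$ carry any finite set of connectives, and let $w$ be the identity. Then the representation property holds iff both $\wedge$ and $\vee$ are definable.
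\end{proposition}

\begin{proof}
Here $\sim$ is equality. If both connectives are definable, then $M$ is determinate. A valuation is isolated by the conjunction of its true atoms together with the disjunction of its false atoms, either being omitted if empty. So (C$_2$) holds.

Otherwise, by the classification of \citet{Post}, all definable functions lie in one of six classes. These are the self-dual functions, the affine functions, the conjunctions and constants, the functions any two of whose true points (equal or not) share a $1$, and the duals of the last two classes. We show that every (C$_k$) fails.

In the self-dual case $\dim V_2\leq3$, so $M$ is not determinate and Lemma \ref{compress} applies. In the affine case, every non-empty fibre of a $k$-tuple on $A^{k+1}$ has at least two elements. In the next two cases, each formula distinguishes the zero vector from at most one unit vector. So no $k$-tuple isolates the zero vector of $A^{k+1}$. The remaining cases are dual.
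\end{proof}

For example, the implicational fragment of classical logic is determinate but does not define $\wedge$. Its probabilities are therefore not finitely axiomatizable.

\section{Weighting Gaps and Gluts}\label{bd}

We now return to BD and allow an arbitrary weight function. An induced function is then a fixed linear image of a four-valued probability. This describes an agent who reports only part of her doxastic state, for instance only her pure belief or only her conflict.

\begin{theorem}\label{bdthm}
Let $A$ be the four-element algebra of BD and $w\colon A\to\R^d$. Call $w$ {\bf exceptional} if $w(\vT)=w(\vF)$, $w(\vN)\neq w(\vB)$, and the points $w(\vT),w(\vN),w(\vB)$ lie on a line.\\
$i)$ If $w$ is not exceptional, then $\langle A,w\rangle$ has the representation property.\\
$ii)$ If $w$ is exceptional, then for every $k\geq 1$ some $k$-coherent function on $\Lg_{k+2}$ is not induced. In particular, $\langle A,w\rangle$ is not finitely axiomatizable.
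\end{theorem}

\begin{corollary}
Pure belief is finitely axiomatizable on its own. So are the pair of uncertainty and conflict, and their sum. Conflict alone, uncertainty alone, and their difference are not.
\end{corollary}

We use three standard features of BD. First, formulas are monotone in the information order $\sqsubseteq$, which has bottom $\vN$ and top $\vB$. Second, the set $\{\vT,\vF\}$ of {\bf classical} values and the set $\{\vT,\vF,\vN\}$ are closed under the connectives. Third, the map $a\mapsto a^*$ that exchanges $\vN$ and $\vB$ is an automorphism. For a function $g$ on $A^n$, put $g^*(a)=g(a^*)$, and call $g$ {\bf symmetric} if $g=g^*$. Let $g_\f$ be the indicator function of $\{a\mid\f(a)\in\{\vT,\vB\}\}$, and $c_\f$ that of $\{a\mid\f(a)=\vB\}$.

\begin{fact}\label{span}
The $g_\f$ and $1$ span all functions $A^n\to\R$. The $c_\f$ span the space $G$ of all functions that vanish at every valuation without an entry $\vB$.
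\end{fact}

\begin{proof}
For $a\neq(\vN,\dots,\vN)$, let $\gamma_a$ be the conjunction of the literals with value $\vT$ or $\vB$ at $a$. Then $g_{\gamma_a}$ is the indicator function of $\{b\mid b\sqsupseteq a\}$. Together with $1$, these functions form a triangular basis.

Each $c_\f$ lies in $G$, as $\{\vT,\vF,\vN\}$ is closed under the connectives. If $a$ has an entry $\vB$, then $c_{\gamma_a}=g_{\gamma_a}$. The valuations with an entry $\vB$ form an upward closed set, so these functions form a triangular basis of $G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bdthm}]
$i)$ We compute $V_n$, regarded as a space of functions on $A^n$. Checking the four values of $\f$ shows that
\begin{align*}
w_\f-w_{\neg\f}&=(w(\vT)-w(\vF))\,(g_\f+g_\f^*-1),\\
w_\f-w_\f^*&=(w(\vB)-w(\vN))\,(g_\f-g_\f^*).
\end{align*}

Suppose first that $w(\vT)\neq w(\vF)$. By the first equation and Fact \ref{span}, $V_n$ contains all symmetric functions. If $w(\vB)=w(\vN)$, it contains no others, and the states are the sets $\{a,a^*\}$. Otherwise, note that $V_n$ contains the coordinates of $w_\f-w_\f^*=2w_\f-(w_\f+w_\f^*)$. So it contains $g_\f-g_\f^*$, and hence all functions. The states are then singletons.

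Suppose next that $w(\vT)=w(\vF)$. Adding a constant to $w$ affects none of our notions, so we may assume that both weights are $0$. Then
\begin{equation}\label{eq:even}
w_\f=w(\vB)\,c_\f+w(\vN)\,c_\f^*.
\end{equation}
If $w=0$, there is only one state and (C$_1$) holds. Two cases remain, and Fact \ref{span} settles both. If $w(\vB)=w(\vN)\neq0$, then $V_n$ consists of the symmetric functions that are constant on the classical valuations. If $w(\vB)$ and $w(\vN)$ are linearly independent, then $V_n$ consists of all functions that are constant on the classical valuations. So the classical valuations form one state. The other states are the sets $\{a,a^*\}$ in the first case and singletons in the second.

In every case $M$ is determinate. We verify (C$_8$). Given $a$, let $T$ contain, for each value $z$ occurring in $a$, the conjunction and the disjunction of the atoms with value $z$. If $T(b)=T(a)$, then $b=a$, since elements of a lattice whose meet and join are both $z$ all equal $z$. Applying $^*$, we also see that $T(b)=T(a)^*$ implies $b=a^*$. The same values occur in $T(a)$ as in $a$. So $T$ isolates $a$, except possibly when $w(\vT)=w(\vF)$ and $a$ is classical.

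For this last case, let $E$ be the set of non-classical valuations whose first non-classical entry is $\vB$. This set is upward closed under $\sqsubseteq$. So for $\lambda=\bigvee_{b\in E}\gamma_b$, the function $g_\lambda$ is the indicator function of $E$. If $b$ is not classical, exactly one of $b$ and $b^*$ lies in $E$. Hence $\lambda(b)\neq\lambda(b^*)=\lambda(b)^*$, and $\lambda(b)$ is not classical. Thus $\lambda$ alone isolates the classical state, and Theorem \ref{mainthm} applies.

\medskip
$ii)$ We may translate $w$, exchange $\vN$ and $\vB$, and identify the line containing the weights with $\R$. So we may assume that
\[w(\vT)=w(\vF)=0,\qquad w(\vB)=1,\qquad w(\vN)=\beta\in[-1,1).\]
Let $n=k+2$. Below we choose a set $Y\subseteq A^n$ with at least three elements and put
\[p(\f)=\frac1Z\sum_{y\in Y}w_\f(y),\qquad\text{where }Z=|Y|-1+\beta.\]
We also choose $g\in G$ such that $f=g+\beta g^*$ equals $1$ on $Y$ and is at most $1$ everywhere. By (\ref{eq:even}) and Fact \ref{span}, $f$ is a linear combination of functions $w_\f$. If $p$ were induced by $\mu$, we would get $\int f\,d\mu=|Y|/Z>1$, which is impossible. It remains to choose $Y$ and $g$ so that $p$ is $k$-coherent.

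Suppose $\beta>-1$. Let $y_i$ have $\vB$ in place $i$ and $\vN$ elsewhere, and let $Y$ consist of the $2n$ valuations $y_i$ and $y_i^*$. Let $g$ be $1/(1+\beta)$ on $Y$ and $0$ elsewhere, so that $f$ is the indicator function of $Y$.

No formula has value $\vB$ at two different $y_i$. Indeed, $y_j\sqsubseteq y_i^*$ for $i\neq j$. So $\f(y_j)=\vB$ implies $\f(y_i^*)=\vB$, and hence $\f(y_i)=\vN$. Given a $k$-tuple $T$, there is therefore an $i$ such that $T(y_i)$ has no entry $\vB$. Every compound $\f$ of $T$ then satisfies $w_\f(y_i)=\beta w_\f(y_i^*)$. Give mass $0$ to $y_i$, mass $(1+\beta)/Z$ to $y_i^*$, and mass $1/Z$ to the other members of $Y$. This is a probability distribution, and its induced function agrees with $p$ on the compounds of $T$.

Suppose finally that $\beta=-1$. For $0\leq j<n$, let $z_j$ have $\vT$ in the first $j$ places and $\vN$ elsewhere. Let $Y$ consist of the $z_j$ with $j$ even and the $z_j^*$ with $j$ odd. Let $g(z_j^*)=(-1)^{j+1}$, and let $g$ vanish elsewhere. Then $f=g-g^*$ is as required.

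Along the chain $z_0\sqsubseteq\dots\sqsubseteq z_{n-1}$, a formula never takes the value $\vB$, so it changes its value at most once. The chain has $k+1$ steps. Given a $k$-tuple $T$, we thus have $T(z_j)=T(z_{j+1})$ for some $j$. Since $w_\f^*=-w_\f$, the contributions of the two corresponding members of $Y$ cancel on every compound of $T$. On these compounds, $p$ therefore agrees with the function induced by the uniform distribution on the other $|Y|-2=Z$ members.
\end{proof}

\section{Conclusions}

The completeness theorem for probabilities over BD rests on two features of that logic: the weights of formulas span all functions of the state, and boundedly many formulas single out any state. We have shown that, for finite weighted matrices, these two features are necessary and sufficient for a finite axiomatization with unique canonical models. For rational weights, their joint presence is decidable. The second feature is easily lost. It disappears in BD itself when only conflict is measured.

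Our results also relate to Dempster-Shafer theory \citep{Shafer}. Belief functions satisfy inclusion-exclusion inequalities of all orders, whereas (E2) stops at order $r$. The matrices in Proposition \ref{sharp} explain the difference. Their induced functions are belief functions whose focal sets have at most $r$ elements, that is, $r$-additive belief functions in the sense of \citet{Grabisch}. The equations (E3) impose this bound, and in their presence the inequalities of higher order are redundant.

Two questions remain open. First, we do not claim that $q^{q^2}$ is the best possible bound, and the resulting decision procedure is far from practical. Second, Theorem \ref{mainthm} does not characterize finite axiomatizability for matrices that are not determinate. Theorem \ref{bdthm} does so for all weights on BD, but we do not know whether the question is decidable in general.

\end{document}
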